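\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Res}{Res}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\av}[1]{\langle #1\rangle}

\title{An optimal Berry--Esseen bound for Wald statistics\\ in high-dimensional PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Wald statistic for a spectral projector of a $p\times p$ covariance matrix $\Sigma$, based on $n$ Gaussian observations. L\"offler's Berry--Esseen bound for this statistic needs a lower bound on the smallest eigenvalue of $\Sigma$ and at best allows $p=o(n^{2/3})$. We centre and scale the same statistic by explicit functions of the sample eigenvalues. For all $p\le n$ the result is within $C(p^{-1/2}+(n-p+1)^{-1/2})$ of the standard Gaussian law in total variation, and this order is attained. The smallest eigenvalue plays no role, and in the spiked model every fixed spike above the phase transition is covered. A ridge version of the statistic handles $p>n$, including arbitrary $p$ when the effective rank is $o(n)$.
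\end{abstract}

\section{Introduction}
Inference for principal components in fixed dimension goes back to Anderson \cite{And}. Mallows \cite{Mal} gave an exact $F$-test of the related hypothesis that a given vector is some eigenvector of $\Sigma$. The classical asymptotic tests are not suited to high dimensions \cite{PRV}. Without sparsity, the high-dimensional theory has developed in two settings.

The first measures complexity by the effective rank $\mathbf r(\Sigma)=\tr(\Sigma)/\|\Sigma\|$. Koltchinskii and Lounici \cite{KL1,KL2} built Frobenius confidence sets for a spectral projector $P_r$ when $\mathbf r(\Sigma)=o(n)$. They use three subsamples, a simple eigenvalue and $\|\Sigma\|_F\to\infty$. Bootstrap approximations for norms of $\hat P_r-P_r$ are proved in \cite{NSU,SF,JW}, and expansions for eigenvalues and principal angles in \cite{DLH}.

The second setting has $p\asymp n$ and starts from Johnstone's spiked model \cite{Joh},
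\begin{equation}\label{spiked}
\Sigma=\sum_{i=1}^l s_i\theta_i\theta_i^T+\sigma^2I_p,\qquad l\text{ fixed}.
\end{equation}
Limit laws and eigenspace tests for this model and its generalizations are given by Bao, Ding, Wang and Wang \cite{BDWW} and Pu, Zhang, Hu and Bai \cite{PZHB}; see also \cite{HYH,YZ,WYH}. These papers allow non-Gaussian data. They concern other statistics and, as far as we know, contain no Berry--Esseen bounds.

For the Wald statistic the best result known to us is that of L\"offler \cite{Lof}. It involves inverse powers of the smallest eigenvalue $\lambda_{\min}$ of $\Sigma$, and in model \eqref{spiked} it requires $p=o(n^{2/3})$. We remove both restrictions. Theorem \ref{main} gives a data-driven normalization with a sharp error bound in the whole range $p\le n$ in which the statistic exists. Corollary \ref{cor} improves the bound for the original normalization and shows that a new one is needed beyond $p=o(n^{2/3})$. Theorem \ref{ridge} treats $p>n$. All three allow a multiple eigenvalue and use no sample splitting.

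Several tools are borrowed. Reducing to a Schur complement and conditioning on the remaining coordinates is standard for spiked models \cite{Paul,BY}, and Yang and Johnstone \cite{YJ} used it for an Edgeworth expansion of the top eigenvalue. Our estimator $\tilde\lambda$ is of the type introduced in \cite{Mes,BD}, and such estimators are used for centring in \cite{PZHB}. Ridge regularization was applied to Hotelling's statistic in \cite{CPPW}. Combining Stein's method with Gaussian integration by parts follows \cite{Cha,NP}.

\subsection{Set-up \& notation}
Let $X_1,\dots,X_n$ be i.i.d.\ centred Gaussian vectors in $\mathbb R^p$ with positive definite covariance $\Sigma=\sum_s\lambda_sP_s$, where $\lambda_1>\lambda_2>\cdots$. Put $\hat\Sigma=n^{-1}\sum_iX_iX_i^T$. The eigenvalues of $\Sigma$ and $\hat\Sigma$, in non-increasing order and with multiplicity, are $\mu_j$ and $\hat\mu_j$. We set $\hat\mu_j=0$ for $j>p$ and write $\hat\theta_j$ for orthonormal eigenvectors of $\hat\Sigma$.

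Fix $r$ and let $\Delta_r=\{j:\mu_j=\lambda_r\}=\{k+1,\dots,k+m\}$ and $q=p-m\ge1$. As in \cite{Lof}, $\Delta_r$ is taken as known. Let $\hat P_r=\sum_{j\in\Delta_r}\hat\theta_j\hat\theta_j^T$, and let $\hat\lambda_r=\hat\mu_j$ for any fixed $j\in\Delta_r$. Define
\[
\bar g_r=\min_{s\ne r}|\lambda_r-\lambda_s|,\qquad t_j=\frac{\mu_j}{\lambda_r-\mu_j}\quad(j\notin\Delta_r).
\]
We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Operations on vectors $v$ of length $n$ act coordinatewise, and $\av v=n^{-1}\sum_iv_i$. A scalar added to a matrix means a multiple of the identity. For a real random variable $\xi$, $\TV(\xi)$ is the total variation distance from its law to the standard Gaussian law. It dominates $\sup_x|\PP(\xi\le x)-\Phi(x)|$, where $\Phi$ is the standard Gaussian distribution function. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the parameters named in the statement being proved.

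\section{Main result}
For a deterministic $\tau\ge0$ put
\[
Q=(\hat\Sigma+\tau)^{-1/2}(\hat\lambda_r-\hat\Sigma),\qquad J=\sum_{j\in\Delta_r}\hat\mu_j^{-1/2}\hat\theta_j\hat\theta_j^T,
\]
and
\begin{equation}\label{W}
W_\tau=\frac n2\big\|Q(\hat P_r-P_r)J+J(\hat P_r-P_r)Q\big\|_F^2 .
\end{equation}
The case $\tau=0$ requires $p\le n$. It is exactly the Wald statistic $n\|\hat{\mathbb I}(\hat P_r)^{1/2}(\hat P_r-P_r)\|_F^2$ of \cite{Lof}, with plug-in Fisher information. For fixed $p$ its limit is $\chi^2_{mq}$, which suggests the normalization
\[
S=\frac{W_0-mq}{\sqrt{2mq}} .
\]
Theorem 2.1 of \cite{Lof} assumes $\mathbf r=\mathbf r(\Sigma)=o(n)$, a gap condition and $\lambda_{\min}\gtrsim\sqrt{(\mathbf r\vee\log p)/n}$. Treating $\|\Sigma\|,\lambda_r,\bar g_r,m$ as constants, it bounds $\sup_x|\PP(S\le x)-\Phi(x)|$ by a multiple of
\begin{equation}\label{old}
\frac1{\sqrt p}+\frac{(\mathbf r\vee\log p)^2}{n\sqrt p\,\lambda_{\min}^3}+\sqrt{\frac{p\log p}n}+\frac{(\mathbf r\vee\log p)\sqrt{\log p}}{\lambda_{\min}\sqrt{np}}+\frac{\sqrt p\,\mathbf r}n .
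\end{equation}

Our normalization is computed from the sample eigenvalues. Define $\hat\nu\in\mathbb R^n$ by $\hat\nu_i=\hat\mu_i$ for $i\le k$ and $\hat\nu_i=\hat\mu_{i+m}$ for $i>k$. With the convention $0/0=1$ in $\hat w$, put
\begin{gather*}
\bar\lambda=\frac1m\sum_{j\in\Delta_r}\hat\mu_j,\qquad \hat u=\frac{\bar\lambda}{\bar\lambda-\hat\nu},\qquad \hat w=\frac\tau{\tau+\hat\nu},\qquad \tilde\lambda=\frac{\bar\lambda}{\av{\hat u}},\qquad \hat a=\av{\hat u^2},\\
\hat d=\frac\tau{\tilde\lambda}+\av{\hat w},\qquad \hat e=\frac{\hat\lambda_r/\tilde\lambda-\av{\hat w}}{\hat d},\qquad \hat\beta=\frac{1-\av{\hat w}+\hat d\hat e^2}{\hat a},\\
\hat f=\hat a^{-1}\big\{1-(1+\hat e)^2\hat w+(2\hat e-\hat e^2\tau/\bar\lambda)\hat u-\hat\beta\hat u^2\big\}\in\mathbb R^n .
\end{gather*}
For $\tau=0$ we simply have $\hat w_i=\mathbf 1\{i>q\}$ and $\hat d=1-q/n$. The normalized statistic is
\begin{equation}\label{T}
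T_\tau=\frac{W_\tau-nm\hat\beta}{\sqrt{2m}\,\|\hat f\|},
\end{equation}
and we set it to zero if it is undefined. Our assumption is that for some $\gamma\in(0,1)$
\begin{equation}\label{A}
\bar g_r\ge\gamma\lambda_r,\qquad \sum_{j\notin\Delta_r}t_j^2\le(1-\gamma)n .
\end{equation}

\begin{thm}\label{main}
If $p\le n$ and \eqref{A} holds, then
\[
\TV(T_0)\le C(\gamma,m)\Big(\frac1{\sqrt p}+\frac1{\sqrt{n-p+1}}\Big).
\]
Conversely, there is an absolute constant $c>0$ such that for all $2\le p\le n$ and $\gamma\in(0,1)$, some $\Sigma$ satisfying \eqref{A} with $r=m=1$ has
\[
\sup_x|\PP(T_0\le x)-\Phi(x)|\ge c\Big(\frac1{\sqrt p}+\frac1{\sqrt{n-p+1}}\Big).
\]
\end{thm}

Neither $\hat\beta$ nor $\hat f$ involves $P_r$. Hence $W_0\le nm\hat\beta+\Phi^{-1}(1-\alpha)\sqrt{2m}\|\hat f\|$ describes the confidence ellipsoid of \cite{Lof} with a new radius. Its coverage tends to $1-\alpha$ as soon as $p\to\infty$ and $n-p\to\infty$.

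Since $\sum_jt_j^2\le\|\Sigma\|^2\mathbf r(\Sigma)/\bar g_r^2$, the assumptions of \cite{Lof} imply \eqref{A} for large $n$. For a spike $s_i$ in \eqref{spiked}, the second part of \eqref{A} asks asymptotically that $s_i/\sigma^2$ exceed $\sqrt{p/n}$ by a fixed factor. This is the phase transition below which the sample eigenvector is asymptotically orthogonal to $\theta_i$ \cite{Paul}.

The proof also describes the original normalization.

\begin{cor}\label{cor}
If $p\le n$ and \eqref{A} holds, then
\begin{equation}\label{corb}
\TV(S)\le C(\gamma,m)\Big(\frac1{\sqrt p}+\frac{p^{3/2}}n\Big).
\end{equation}
Suppose also that $p\to\infty$ and $p/n\to0$ with $\gamma,m$ fixed, and let $v_n=q^{-1}\sum_jt_j^2-(q^{-1}\sum_jt_j)^2$. Then
\[
S=\xi_n+\sqrt{\frac m2}\,\frac{p^{3/2}}n\big(1-v_n+o_{\PP}(1)\big),
\]
where $\xi_n$ is asymptotically standard Gaussian.
\end{cor}

As $\mathbf r(\Sigma)\ge p\lambda_{\min}/\|\Sigma\|$, the first two terms of \eqref{old} already dominate \eqref{corb} up to a constant. We have $v_n\to0$ for a spike in \eqref{spiked}, and also for $\mu_j\asymp j^{-\alpha}$ with $\alpha>0$ and $r$ fixed. In these models, within the range $p\to\infty$, $p=o(n)$, the statistic $S$ is therefore asymptotically standard Gaussian if and only if $p=o(n^{2/3})$. For decaying eigenvalues with $\alpha<1$, \cite{Lof} needs $p^{3/2+\alpha}=o(n)$, whereas Theorem \ref{main} needs only $p\to\infty$ and $n-p\to\infty$, for every $\alpha>0$.

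To go beyond $p\le n$ we take $\tau>0$. The role of $p$ is then played by
\[
D_l=\sum_{j\notin\Delta_r}\Big(\frac{\mu_j}{\mu_j+\tau}\Big)^l,\qquad l=1,2 .
\]

\begin{thm}\label{ridge}
Let $0<\tau\le\lambda_r$.

(a) For each $\gamma\in(0,1)$ there is $c=c(\gamma)>0$ such that, for every $p$, the conditions $\bar g_r\ge\gamma\lambda_r$ and $D_1\le cn$ imply $\TV(T_\tau)\le C(\gamma,m)D_2^{-1/2}$.

(b) Let $p/n$ converge to a limit in $(0,\infty)$, and let the empirical spectral distribution of $\Sigma/\lambda_r$ converge weakly to a probability measure other than the point mass at $0$. If \eqref{A} holds and $\gamma,m,\tau/\lambda_r$ are fixed, then $\TV(T_\tau)=O(n^{-1/2})$.
\end{thm}

For $\tau\asymp\lambda_r\asymp\|\Sigma\|\asymp1$, part (a) gives a Gaussian limit when $\mathbf r(\Sigma)=o(n)$ and $\|\Sigma\|_F\to\infty$. This is the range of \cite{KL1,KL2}, now with one sample and any fixed multiplicity. A smaller $\tau$ also covers models with bounded $\|\Sigma\|_F$. Let $\mu_j\asymp j^{-\alpha}$ with $r$ fixed. If $p\to\infty$ and $\mathbf r(\Sigma)=o(n)$, the choice $\tau=\tr(\Sigma)/(cn)$ gives $D_1\le cn$ and $D_2\to\infty$ for every $\alpha>0$. If $\alpha>1$, a large multiple of $n^{-\alpha}$ gives the rate $(p\wedge n)^{-1/2}$ for all $p$. Part (b) gives a root-$n$ rate for Gaussian data in the proportional regime of \cite{PZHB}.

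\section{Proofs}
The statistics are unchanged when $\hat\Sigma$ and $\tau$ are multiplied by the same constant, so we take $\lambda_r=1$. Let $\mathbf X$ be the $n\times p$ data matrix, and write $P_r=UU^T$ with $U^TU=I_m$. Then $Z=\mathbf XU$ has i.i.d.\ standard Gaussian entries, and
\[
\frac1n\mathbf X\mathbf X^T=K+\frac1nZZ^T,\qquad K=\frac1n\sum_{j\notin\Delta_r}\mu_jY_jY_j^T,
\]
where the $Y_j$ are independent standard Gaussian vectors in $\mathbb R^n$, independent of $Z$. Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $K$, with $\nu_0=\infty$, and put $h(x)=\av{(x-\nu)^{-1}}$.

We begin with three lemmas. The first two locate a gap in the spectrum of $K$. They are a finite-sample form of the exact separation theorem of Bai and Silverstein \cite{BS}. We include a proof because we need uniformity in $p$ and $\|\Sigma\|$. It adapts the rank-one update method of \cite{BSS,SV,CT}.

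\begin{lemma}\label{sep}
Let $\sigma_1,\dots,\sigma_q$ be positive and different from $1$. Suppose that $t_j=\sigma_j/(1-\sigma_j)$ satisfy $|t_j|\le\kappa$ and $\sum_jt_j^2\le(1-\gamma)n$. Put
\[
A_j=I_n+\frac1n\sum_{i\le j}\big(t_iI_n-\sigma_iY_iY_i^T\big)
\]
with independent standard Gaussian vectors $Y_i$. With probability at least $1-C(\kappa,\gamma)n^{-1/2}$, the matrix $A_q$ is invertible, has exactly $\#\{j:\sigma_j>1\}$ negative eigenvalues, and satisfies $|n^{-1}\tr A_q^{-1}-1|\le n^{-3/8}$.
\end{lemma}

\begin{proof}
We may assume that $n$ is large. For $R=A_j^{-1}$ write
\[
M_l=\frac{\tr R^l}n,\quad M_l^+=\frac{\tr|R|^l}n,\quad b=\sqrt n(M_1-1),\quad \eta=\frac{1+|b|}{\sqrt n},\quad V=M_4+b^4 .
\]
Call $j$ \emph{regular} if $A_j$ is invertible, $V\le\sqrt n$ and $M_2\le2/\gamma$. The index $0$ is regular, with $V=M_2=1$. At a regular index,
\begin{equation}\label{reg}
\eta\le2n^{-3/8},\quad\|R\|\le n^{3/8},\quad M_2\asymp1,\quad M_4\gtrsim1,\quad M_3^+\lesssim M_4^{1/2}\le n^{1/4}.
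\end{equation}

Suppose that $j-1$ is regular and condition on $Y_1,\dots,Y_{j-1}$. Write $R=A_{j-1}^{-1}$, $t=t_j$ and $Y=Y_j$. Let $O_*(x)$ denote a variable whose conditional $L^s$ norm is at most $C_sx$ for every $s<\infty$. The eigenvalues of $\tilde R=(A_{j-1}+t/n)^{-1}$ are those of $R$ times factors $1+O(n^{-5/8})$, so they have the same signs. For $\zeta_l=Y^T\tilde R^lY/n$ and $l\le5$,
\[
\zeta_l=O_*(M_l^+),\qquad\zeta_l-\E\zeta_l=O_*\big(\sqrt{M_{2l}/n}\big),\qquad|\E\zeta_l-M_l|\lesssim M^+_{l+1}/n .
\]
In particular $\zeta_1-1=O_*(\eta)$. By the fourth moment bound, the event $B_j=\{|t(\zeta_1-1)|\le1/2\}$ fails with probability $\lesssim t^2n^{-3/2}$. On $B_j$,
\[
\det(A_j\tilde R)=1-\sigma_j\zeta_1=(1-\sigma_j)\big(1-t(\zeta_1-1)\big)
\]
has the sign of $1-\sigma_j$. By interlacing, the number of negative eigenvalues thus increases by one if $\sigma_j>1$ and is otherwise unchanged. Moreover, on $B_j$,
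\[
A_j^{-1}=R':=\tilde R+\frac\alpha n\tilde RYY^T\tilde R,\qquad\alpha=\frac t{1-t(\zeta_1-1)} .
\]
Off $B_j$ define $R'$ by the same formula with $\alpha=t$. Then always $|\alpha|\le2|t|$ and $\alpha-t=O_*(t^2\eta)$. Primes will denote quantities computed from $R'$.

From $R=\tilde R(1-t\tilde R/n)^{-1}$ we get $\tr R^l=\tr\tilde R^l+lt\,\E\zeta_{l+1}+O(t^2M_{l+2}^+/n)$. Also $M_{l+2}^+/n\le\eta M_{l+1}^+$. Expanding $\tr (R')^l$ therefore gives, for $l=1,2,4$,
\begin{equation}\label{step}
n(M_l'-M_l)=lt(\zeta_{l+1}-\E\zeta_{l+1})+F_l+O_*(t^2\eta M_{l+1}^+),
\end{equation}
where $F_1=0$, $F_2=\alpha^2\zeta_2^2$ and $F_4=\alpha^2(4\zeta_2\zeta_4+2\zeta_3^2)+4\alpha^3\zeta_2^2\zeta_3+\alpha^4\zeta_2^4$.

By \eqref{reg}, $\E|F_4|\lesssim t^2M_4$ and $\eta M_5^+\lesssim M_4$. Hence $\E M_4'-M_4\lesssim t^2M_4/n$. For $l=1$, \eqref{step} shows that $b'-b$ is a centred $O_*(|t|/\sqrt n)$ variable plus $O_*(t^2(1+|b|)/n)$. Hence $\E(b')^4-b^4\lesssim t^2(1+b^4)/n$. Together these give
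\begin{equation}\label{super}
\E V'\le(1+Ct^2/n)V .
\end{equation}
For $l=2$ we have $F_2=t^2M_2^2+O_*(t^2n^{-1/4})$ and $\eta M_3^+\lesssim n^{-1/8}$. By convexity of $1/x$,
\begin{equation}\label{inv}
\frac1{M_2'}\ge\frac1{M_2}-\frac{t^2}n-\frac{2t(\zeta_3-\E\zeta_3)}{nM_2^2}+O_*(t^2n^{-9/8}).
\end{equation}
The centred term has variance $\lesssim t^2n^{-3}M_6\le t^2n^{-7/4}$.

Stop at the first $j$ for which $B_j$ fails or $j$ is not regular, and at $q$ if there is no such $j$. Let $V^*$ and $M_2^*$ be the values of $V'$ and $M_2'$ in the last step. The probability that some $B_j$ fails up to that step is $\lesssim n^{-1/2}$. By \eqref{super}, $\E V^*\lesssim1$, so $\PP(V^*>\sqrt n)\lesssim n^{-1/2}$. Summing \eqref{inv}, we see that $1/M_2^*$ is at least $\gamma$ minus two errors. One is a stopped martingale with variance $\lesssim n^{-3/4}$, and the other has $L^4$ norm $\lesssim n^{-1/8}$. Hence $\PP(M_2^*>2/\gamma)\lesssim n^{-1/2}$. Outside these three events all $B_j$ occur and all $j\le q$ are regular, which proves the claim.
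\end{proof}

For $\delta\in(0,1/2]$ let $\mathcal A_\delta$ be the event that some $x_0\in[\delta,1/\delta]$ satisfies
\[
h(x_0)=1,\qquad\nu_k\ge x_0+\delta,\qquad\nu_{k+1}\le x_0-\delta .
\]

\begin{lemma}\label{gap}
If \eqref{A} holds and $\sum_j|t_j|\le\kappa n$, then $\PP(\mathcal A_\delta)\ge1-Cn^{-1/2}$ for some $\delta$ and $C$ depending only on $\gamma$ and $\kappa$.
\end{lemma}

\begin{proof}
We have $|1+t_j|\le1/\gamma$. For $|s-1|\le\gamma^2/4$ put
\[
t_j(s)=\frac{\mu_j}{s-\mu_j}=\frac{t_j}{1+(s-1)(1+t_j)},\qquad\psi(s)=s\Big(1+\frac1n\sum_jt_j(s)\Big).
\]
Then $|t_j(s)|\le|t_j|/(1-\gamma/4)$, and so $\psi'(s)=1-n^{-1}\sum_jt_j(s)^2\ge\gamma/2$. Every negative $t_j$ is below $-1$. This gives $k<n$ and $\gamma\le\psi(1)\le1+\kappa$.

Apply Lemma \ref{sep} with $\sigma_j=\mu_j/s$, so that $A_q=(\psi(s)-K)/s$, for $s=1$ and $s=1\pm\gamma^2/4$. With probability at least $1-Cn^{-1/2}$,
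\[
\nu_k\ge\psi(1)+\gamma^3/8,\qquad\nu_{k+1}\le\psi(1)-\gamma^3/8,\qquad|h(\psi(1))-1|\le n^{-3/8}.
\]
Since $-h'\ge h^2$, for large $n$ the equation $h(x_0)=1$ has a solution within $4n^{-3/8}$ of $\psi(1)$.
\end{proof}

On $\mathcal A_\delta$ define the following counterparts of the quantities in \eqref{T}:
\begin{gather*}
u=\frac{x_0}{x_0-\nu},\quad w=\frac\tau{\tau+\nu},\quad a=\av{u^2},\quad d=\tau+\av w,\quad e=\frac{x_0-\av w}d,\quad\beta=\frac{1-\av w+de^2}a,\\
f=a^{-1}\big\{1-(1+e)^2w+(2e-e^2\tau/x_0)u-\beta u^2\big\},\qquad N=nd .
\end{gather*}
We have $\av u=x_0$, and so $a\av f=1-\av w+de^2-a\beta=0$. For $\tau\le1$ we record that
\begin{equation}\label{basic}
\av f=0,\qquad a\asymp1,\qquad d\le2,\qquad\max_i|u_i|+d|e|+d\beta+d^2\max_i|f_i|\lesssim1 .
\end{equation}
The third lemma is the main step.

\begin{lemma}\label{cond}
Suppose that $\mathcal A_\delta$ occurs and that either $\tau=0$ and $p\le n$, or $0<\tau\le1$ and $d\ge\delta$. Then, almost surely, conditionally on the $Y_j$,
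\[
\TV(T_\tau)\le C(\delta,m)\varrho,\qquad\varrho=\frac1{\sqrt N}+\frac1{d^2\|f\|}.
\]
\end{lemma}

\begin{proof}
We may assume that $\varrho$ is smaller than a suitable constant. A rotation of $\mathbb R^n$ changes neither $\hat\Sigma$ nor the conditional law of $Z$, so we take $K=\mathrm{diag}(\nu)$. Let $Z_i^T$ be the rows of $Z$. For $v\in\mathbb C^n$ put
\[
\cE(v)=\frac1n\sum_iv_i(Z_iZ_i^T-I_m),\qquad[v]=\frac1m\tr\cE(v),\qquad\cE_x=\cE\big((x-\nu)^{-1}\big).
\]
Let $g=1-h$. Then $g(x_0)=0$, $g'(x_0)\ge1$, and $|g''(x)|\le16/\delta^3$ for complex $x$ with $|x-x_0|\le\delta/2$. Hence $|g(x)|\ge|x-x_0|/2$ on the disc $\mathbb D=\{|x-x_0|\le\delta^3/16\}$.

\medskip\noindent\emph{Step 1: notation for remainders.} Put
\[
\Lambda=1+\sqrt n\sup_{x\in\mathbb D}\|\cE_x\|+\sqrt n\|\cE(1)\|+\sqrt N\|\cE(w)\|/d,\qquad G=\{Z:\Lambda<c_0\sqrt N\},
\]
where $c_0=c_0(\delta,m)$ is small. Every $L^s$ norm of $\|\cE(v)\|$ is at most $C_s\|v\|/n$, and $\|w\|^2\le N$. Cauchy's formula on the circle $|x-x_0|=\delta/2$ handles the supremum. So all moments of $\Lambda$ are bounded.

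For a scalar, vector or matrix valued function $F$ of $Z$, write $F=\cO(\epsilon)$ if $F$ is locally Lipschitz on $G$ and
\[
\|F\|+\|\nabla F\|\le C\epsilon\Lambda^C\quad\text{almost everywhere on }G .
\]
Here $\|\nabla F\|$ is the operator norm of the derivative. Clearly $\cO(\epsilon)\cO(\epsilon')=\cO(\epsilon\epsilon')$. Suppose that $F-F_0=\cO(\epsilon)$ for a constant $F_0$, and that $\Psi$ has bounded first and second derivatives on a convex set containing $F_0$ and $F(G)$. Then
\[
\Psi(F)=\Psi(F_0)+\Psi'(F_0)(F-F_0)+\cO(\epsilon^2).
\]
All expansions below use these two rules.

We have $\|\nabla\cE(v)\|\le2n^{-1}(\sum_i|v_i|^2\|Z_i\|^2)^{1/2}$. On $G$, $\sum_i\|Z_i\|^2\lesssim n$ and $\sum_iw_i\|Z_i\|^2\lesssim N$. Thus $G$ is bounded, $\|\nabla\Lambda\|\lesssim1$ on $G$, and uniformly in $x\in\mathbb D$,
\[
\cE_x=\cO(n^{-1/2}),\qquad\cE(1)=\cO(n^{-1/2}),\qquad\cE(w)/d=\cO(N^{-1/2}).
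\]

\medskip\noindent\emph{Step 2: the sample eigenvalues.} For $x\in\mathbb D$,
\[
\det(x-\mathbf X\mathbf X^T/n)=\det(x-K)\det(g(x)-\cE_x).
\]
On $G$ we have $\|\cE_x\|\le|g(x)|/2$ for $x\in\partial\mathbb D$. By the argument principle the last factor has $m$ zeros in $\mathbb D$, and each lies within $2\Lambda/\sqrt n$ of $x_0$. The interlacing inequalities $\hat\mu_{i+m}\le\nu_i\le\hat\mu_i$ give $|\hat\mu_j-x_0|\ge\delta$ for $j\notin\Delta_r$. So these zeros are the $\hat\mu_j$ with $j\in\Delta_r$. Since $\hat\mu_j^{1/2}$ is $n^{-1/2}$-Lipschitz in $Z$, we get $\hat\mu_j-x_0=\cO(n^{-1/2})$ for $j\in\Delta_r$. Put $\varepsilon=[u]/x_0=m^{-1}\tr\cE_{x_0}$. The residue theorem and an integration by parts give
\begin{equation}\label{mean}
\bar\lambda-x_0=-\frac1{2\pi\mathrm im}\oint_{\partial\mathbb D}\tr\log\Big(1-\frac{\cE_x}{g(x)}\Big)\mathrm dx=\frac\varepsilon{g'(x_0)}+\cO(n^{-1}).
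\end{equation}

Now let $\varphi(s)=(x-s)^{-l}$ with real $x\in\mathbb D$ and $l\le3$, or let $\varphi(s)=\tau/(\tau+s)$ with $\tau>0$. We claim that $\varphi(\hat\nu)-\varphi(\nu)=\cO(1)$ in the $\ell^1$ norm.

The segment from $\nu_i$ to $\hat\nu_i$ lies in $[\hat\mu_{i+m},\hat\mu_i]$ and avoids $(x_0-\delta,x_0+\delta)$. No point is interior to more than $m$ of these segments. Since $\varphi$ has variation $\lesssim1$ on $[0,x_0-\delta]$ and on $[x_0+\delta,\infty)$, the $\ell^1$ norm is $\lesssim1$.

For the derivative, the nonzero singular values of $\mathbf X$ are almost surely simple. If $\chi_j$ are the left singular vectors, the derivative of $\hat\mu_j$ in a direction $\dot Z$ is $2(\hat\mu_j/n)^{1/2}\chi_j^T\dot ZU^T\hat\theta_j$. For $\|\dot Z\|_F=1$, Cauchy--Schwarz bounds the $\ell^1$ norm of the derivative of $\varphi(\hat\nu)$ by
\[
\frac2{\sqrt n}\Big(\sum_{j\notin\Delta_r}\hat\mu_j\varphi'(\hat\mu_j)^2\|U^T\hat\theta_j\|^2\Big)^{1/2}.
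\]
For the first kind of $\varphi$ the sum is $\lesssim\sum_j\|U^T\hat\theta_j\|^2=m$. For the second, $s\varphi'(s)^2\le1/(s+\tau)$, so the sum is at most $\tr U^T(\hat\Sigma+\tau)^{-1}U$. This is $\lesssim1/d\lesssim1$ on $G$, by the second of the Schur complement identities
\begin{equation}\label{schur}
U^T(x-\hat\Sigma)^{-1}U=x^{-1}(g(x)-\cE_x)^{-1},\qquad U^T(\hat\Sigma+\tau)^{-1}U=(d+\cE(w))^{-1}.
\end{equation}
The claim follows. The second identity also holds for $\tau=0$, where $\hat w_i=w_i=\mathbf 1\{i>q\}$.

Put $A(x)=x^2g'(x)$, so that $A(x_0)=a$. We use the claim at $x=\bar\lambda$ with $l=1,2$; the case $l+1$ controls the derivative in $x$. Together with \eqref{mean} this gives
\begin{equation}\label{hats}
\begin{gathered}
1/\tilde\lambda=h(\bar\lambda)+\cO(n^{-1})=1-\varepsilon+\cO(n^{-1}),\qquad\hat a=A(\bar\lambda)+\cO(n^{-1}),\\
\av{\hat w}=\av w+\cO(n^{-1}),\qquad\hat d/d=1-\tau\varepsilon/d+\cO(n^{-1}).
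\end{gathered}
\end{equation}
In the last relation we used that $\hat d=d$ if $\tau=0$ and $d\ge\delta$ otherwise. The $\ell^1$ bound also shows that on $G$ the numbers $\bar\lambda,1/\tilde\lambda,\hat a,\hat d/d$ are within $C\Lambda/\sqrt n\lesssim c_0$ of $x_0,1,a,1$. They are therefore bounded and bounded away from zero.

It follows that $d(\hat e-e)$ and $d(\hat\beta-\beta)$ are $\cO(n^{-1/2})$. The vectors $\hat w-w$, $\hat u-u$ and $\hat u^2-u^2$ are $\cO(1)$ in the Euclidean norm, by the claim and $\bar\lambda-x_0=\cO(n^{-1/2})$. Hence $d^2(\hat f-f)=\cO(1)$, and
\begin{equation}\label{var}
\|\hat f\|/\|f\|=1+\cO(\varrho).
\end{equation}

\medskip\noindent\emph{Step 3: expansion of $W_\tau$.} The matrices $Q$ and $J$ commute. Put $\Xi=QJ$, $M=U^TJ^2U$ and $B=U^TQ^2U$. Since $Q(\hat P_r-P_r)J=\Xi-QP_rJ$, expanding \eqref{W} gives
\begin{equation}\label{ident}
W_\tau/n=\tr(MB)+2\tr\Xi^2-4\tr(U^T\Xi^2U)+\tr\big((U^T\Xi U)^2\big).
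\end{equation}
Let $\varphi$ be holomorphic near $\mathbb D$ with $|\varphi|\lesssim1$ on $\mathbb D$. Multiply the first identity of \eqref{schur} by $\varphi$, expand the inverse and integrate over $\partial\mathbb D$. We obtain
\begin{equation}\label{res}
\sum_{j\in\Delta_r}\varphi(\hat\mu_j)U^T\hat\theta_j\hat\theta_j^TU=\Res_{x_0}\frac{\varphi(x)}x\Big(\frac{I_m}{g(x)}+\frac{\cE_x}{g(x)^2}\Big)+\cO(n^{-1}).
\end{equation}
If $\varphi$ vanishes to order $l\in\{0,1,2\}$ at $x_0$, this is $\cO(n^{-l/2})$. The matrix $\Xi$ corresponds to the function $(\hat\lambda_r-x)(x(x+\tau))^{-1/2}$. Writing $\hat\lambda_r-x=(\hat\lambda_r-x_0)+(x_0-x)$, we get $U^T\Xi^lU=\cO(n^{-l/2})$ for $l=1,2$. Also $\tr\Xi^2=\cO(n^{-1})$ by Step 2. So the last three terms of \eqref{ident} are $\cO(n^{-1})$.

Next take $\varphi(x)=1/x$ in \eqref{res}. This gives $M=a^{-1}I_m+\cO(n^{-1/2})$. For holomorphic $\phi$ we have $\Res_{x_0}(\phi/g^2)=(\phi/g')'(x_0)/g'(x_0)$. With \eqref{mean} and \eqref{hats},
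\begin{equation}\label{M}
\frac{\tr M}m=\frac1a+\frac{\varepsilon\,(1/A)'(x_0)}{g'(x_0)}-\frac{[u^2]}{a^2}+\cO(n^{-1})=\frac1{\hat a}-\frac{[u^2]}{a^2}+\cO(n^{-1}).
\end{equation}

By \eqref{schur} and $U^T\hat\Sigma U=1+\cE(1)$,
\begin{equation}\label{B}
B=(\hat\lambda_r+\tau)^2(d+\cE(w))^{-1}-2\hat\lambda_r-\tau+1+\cE(1).
\end{equation}
Let $\Theta(z)=(z_1+z_2)^2/z_3+d(z_4-2z_1-z_2)$ and $z^0=(x_0,\tau,1,1)$. Then
\[
\Theta(z^0)=da\beta,\qquad\nabla\Theta(z^0)=d\big(2e,\;1+2e,\;-d(1+e)^2,\;1\big),
\]
and the derivatives of $\Theta$ near $z^0$ are bounded uniformly in $d\le2$. By \eqref{B}, $dB=da\beta I_m+\cO(N^{-1/2})$. By \eqref{B} and the definition of $\hat\beta$,
\[
\frac{d\tr B}m=\Theta\Big(\hat\lambda_r,\tau,1+\frac{[w]}d,1+[1]\Big)+\cO(N^{-1}),\qquad d\hat a\hat\beta=\Theta\Big(\frac{\hat\lambda_r}{\tilde\lambda},\frac\tau{\tilde\lambda},\frac{\hat d}d,1\Big).
\]
Both arguments equal $z^0+\cO(N^{-1/2})$. By \eqref{hats} their difference is $(x_0\varepsilon,\tau\varepsilon,([w]+\tau\varepsilon)/d,[1])+\cO(N^{-1})$. Hence
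\begin{equation}\label{Bexp}
\frac{d\tr B}m=d\hat a\hat\beta+d\big\{[1]-(1+e)^2[w]+(2e-e^2\tau/x_0)[u]\big\}+\cO(N^{-1}).
\end{equation}
The traceless parts of $M$ and $dB$ are both $\cO(N^{-1/2})$. So $d\tr(MB)/m$ equals the product of \eqref{M} and \eqref{Bexp} up to $\cO(N^{-1})$. This product is $d\hat\beta+d[f]+\cO(N^{-1})$. Multiplying by $nm/d$, we conclude that
\begin{equation}\label{lin}
W_\tau-nm\hat\beta=\sqrt{2m}\,\|f\|\,L+\cO(d^{-2}),\qquad L=\frac{\sum_if_i(\|Z_i\|^2-m)}{\sqrt{2m}\,\|f\|}.
\end{equation}

\medskip\noindent\emph{Step 4: Gaussian approximation.} By \eqref{var}, $\big|\|\hat f\|/\|f\|-1\big|\le C_1\varrho\Lambda^{C_1}$ on $G$ for some $C_1\ge1$. Let $\Lambda_0=c_1\varrho^{-1/C_1}$. For small $c_1$ the set $G'=\{\Lambda<2\Lambda_0\}$ is contained in $G$, and $\|\hat f\|\ge\|f\|/2$ on it. As $\varrho$ is small, $\Lambda_0\ge1$. Markov's inequality gives $\PP(\Lambda>\Lambda_0)\lesssim\varrho$. We show that
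\begin{equation}\label{stein}
\xi=L(1+R_1)+R_2\ \text{ and }\ R_1,R_2=\cO(\epsilon)\ \text{ on }G'\quad\Longrightarrow\quad\TV(\xi)\lesssim\varrho+\epsilon .
\end{equation}
By \eqref{var} and \eqref{lin} this applies to $\xi=T_\tau$ with $\epsilon=\varrho$, and so proves the lemma.

Let $\vartheta$ be a Lipschitz function equal to $1$ on $[0,1]$ and to $0$ on $[3/2,\infty)$. Put $R=\vartheta(\Lambda/\Lambda_0)(LR_1+R_2)$, extended by zero outside $G'$, and $F=L+R$. Then $\PP(F\ne\xi)\lesssim\varrho$. The function $R$ is Lipschitz, and
\[
|R|+\|\nabla R\|\lesssim\epsilon\Lambda^C(1+|L|+\|\nabla L\|).
\]
All moments of $L$ and $\|\nabla L\|$ are bounded. The variable $\|\nabla L\|^2/2$ has mean $1$. Its standard deviation is $\lesssim\max_i|f_i|/\|f\|\lesssim\varrho$, by \eqref{basic}.

For continuous $H:\mathbb R\to[0,1]$, Stein's equation $\phi'(x)-x\phi(x)=H(x)-\int H\,\mathrm d\Phi$ has a $C^1$ solution with $|\phi|\le\sqrt{\pi/2}$ and $|\phi'|\le2$ \cite[Theorem 3.3.1]{NP}. Gaussian integration by parts gives $\E L\phi(F)=\frac12\E\,\phi'(F)\,\nabla L\cdot\nabla F$. Therefore
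\[
\Big|\E H(F)-\int H\,\mathrm d\Phi\Big|\le2\,\E\big|1-\tfrac12\|\nabla L\|^2\big|+\E\|\nabla L\|\|\nabla R\|+\sqrt{\pi/2}\,\E|R|\lesssim\varrho+\epsilon .
\]
The supremum of the left side over $H$ is $\TV(F)$, and \eqref{stein} follows.
\end{proof}

It remains to bound $\|f\|$ from below in each of the settings of Section 2.

\begin{proof}[Proof of Theorem \ref{main}]
By Cauchy--Schwarz, $\sum_j|t_j|\le n$, so Lemma \ref{gap} applies. Put $y=q/n$. Then $d=1-y$ and $N=n-q$. For $i>q$ we have $u_i=w_i=1$, and so $f_i=f_n=-(e^2+\beta)/a$. Since $\av f=0$, the first $q$ coordinates of $f$ sum to $-Nf_n$. Hence
\[
\|f\|^2\ge f_n^2(N+N^2/q)=f_n^2Nn/q .
\]
Moreover $d^2(e^2+\beta)\ge(x_0-d)^2+d^2y/a\gtrsim y$, because $(x_0-d)^2+d^2\ge x_0^2/2$. So $d^4\|f\|^2\gtrsim qN/n$, which gives $\varrho\lesssim q^{-1/2}+N^{-1/2}$. The upper bound follows from Lemmas \ref{gap} and \ref{cond}, since $q\ge p/(m+1)$ and $N\ge n-p+1$.

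For the lower bound take $\Sigma=\mathrm{diag}(1,\epsilon,\dots,\epsilon)$, which satisfies \eqref{A} for small $\epsilon$. Let $\epsilon\to0$ with $n,p,Z$ and the $Y_j$ fixed. Then $\hat\lambda_r$ and $1/M$ tend to $\|Z\|^2/n$, and $\Xi=0$. By \eqref{ident} and \eqref{B}, $W_0/n$ tends to $\sum_{i\le q}Z_i^2/\sum_{i>q}Z_i^2$. Also $\hat u\to1$, both $\hat e$ and $\hat\beta$ tend to $q/N$, and $\|\hat f\|^2\to qn^3/N^3$. So $T_0$ converges to
\[
T_*=\frac1s\Big(\frac{\chi_q^2/q}{\chi_N^2/N}-1\Big),\qquad s^2=\frac2q+\frac2N,
\]
with independent chi-square variables. It suffices to show that $\sup_x|\PP(T_*\le x)-\Phi(x)|\gtrsim s$.

The density $\phi$ of $T_*$ is proportional to $(1+sz)^{q/2-1}(1+ysz)^{-n/2}$ on $z>-1/s$. Since $qs^2(1-y)=2$, for $z\in[1/2,1]$ and $s\le1/2$ we have
\begin{align*}
\log\frac{\phi(z)}{\phi(-z)}&=-2\operatorname{artanh}(sz)+q\sum_{l=3,5,\dots}(1-y^{l-1})\frac{(sz)^l}l\\
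&=-2sz+\tfrac23(1+y)sz^3+O(s^3).
\end{align*}
This is at most $-s/4$ when $s$ is below an absolute constant $s_0$. In that case
\[
\PP(1/2\le T_*\le1)\le\exp(-s/4)\,\PP(-1\le T_*\le-1/2).
\]
The two intervals have the same Gaussian measure, so the distance is $\gtrsim s$. If $s>s_0$, the distance is at least $\Phi(-1/s_0)$, while $s\le2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We may assume that $y=q/n\le1/2$, and we work on $\mathcal A_\delta$. As $u_i=1$ for $i>q$, the numbers $x_0-1$, $a-1$, $e$ and $\beta$ are $O(y)$. Thus $f_i=\mathbf 1\{i\le q\}+O(y)$ and $\|f\|^2=q(1+O(y))$. Since $\hat\beta=(y+d\hat e^2)/\hat a$, Step 2 gives $\hat\beta-\beta=\cO(yn^{-1/2}+n^{-1})$.

Let $v$ be the empirical variance of $u_1,\dots,u_q$, and put $s_l=\av{(u-1)^l}$. Then $a=1+2s_1+s_2$, $de=s_1+y$ and $y^2v=ys_2-s_1^2$. Hence $ad\beta=ya-y^2v$, that is, $n(\beta-y)=(1-v/a)q^2/N$. By \eqref{lin},
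\begin{equation}\label{S}
S=L(1+O(y))+\sqrt{\frac m2}\,\frac{q^{3/2}}N\Big(1-\frac va\Big)+\cO\big(q^{-1/2}+\sqrt y\big).
\end{equation}
Now \eqref{corb} follows from \eqref{stein} and Lemma \ref{gap}, because $v\lesssim1$ and $\sqrt y\le q^{-1/2}+q^{3/2}/n$.

If $p/n\to0$, the $q\times q$ matrix $(Y_i^TY_j/n)$ is at operator distance $o_\PP(1)$ from the identity. So the ratios of $\nu_1,\dots,\nu_q$ to the ordered $\mu_j$, $j\notin\Delta_r$, tend to $1$ uniformly, in probability. Since $x_0\to1$ and $\bar g_r\ge\gamma$, the numbers $u_i-1$, $i\le q$, differ from the corresponding $t_j$ by $o_\PP(1)$, uniformly. Hence $v/a=v_n+o_\PP(1)$, and \eqref{S} gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ridge}]
(a) Put $\omega_j=\mu_j/(\mu_j+\tau)$. The gap condition and $\tau\le1$ give $|t_j|\le3\omega_j/\gamma$. If $c\le(1-\gamma)\gamma^2/9$, then \eqref{A} holds and $\sum_j|t_j|\le n$. So Lemma \ref{gap} applies with $\delta=\delta(\gamma)$. We may assume that $D_2\ge1$, and then $n\ge1/c\ge32$.

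We first show that, for small $c$,
\begin{equation}\label{fw}
\|f\|\gtrsim\|w-\av w\|\quad\text{on }\mathcal A_\delta\cap\{\epsilon\le2c\},\qquad\text{where }\epsilon=1-\av w .
\end{equation}
On this event $d\ge1/2$ and $|x_0-\nu_i|\gtrsim\nu_i+\tau$. So $|u_i-1|\lesssim1-w_i$, and $x_0-1$, $e$, $\beta$ are $O(\epsilon)$. Let $\nu_*=\tau\epsilon/(1-\epsilon)$, so that $\tau/(\tau+\nu_*)=\av w$. For small $c$ we have $\nu_*\le x_0/2$, and therefore
\[
\Big|u_i-\frac{x_0}{x_0-\nu_*}\Big|\lesssim\frac{|\nu_i-\nu_*|}{\nu_i+\tau}=\frac{|w_i-\av w|}{\av w}.
\]
It follows that $af+w-\av w$ is a constant vector plus a vector of norm $\lesssim\epsilon\|w-\av w\|$. It has mean zero, so its own norm is $\lesssim\epsilon\|w-\av w\|$. This proves \eqref{fw}.

Let $\Pi=\tau(\tau+K)^{-1}$ and $V=\|w-\av w\|^2=\tr\Pi^2-(\tr\Pi)^2/n$. The map $\Gamma\mapsto\tr\Gamma(\Gamma+\tau)^{-1}$ is concave on positive semidefinite matrices. Jensen's inequality for $\Gamma=(I-P_r)\hat\Sigma(I-P_r)$ gives $n\E\epsilon\le D_1$.

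Let $\Pi_j$ be $\Pi$ with the $j$th term of $K$ omitted, and put $\theta=\mu_j/\tau$ and $\zeta=Y_j^T\Pi_jY_j/n$. Then
\[
\Pi_j-\Pi=\frac{\theta\,\Pi_jY_jY_j^T\Pi_j}{n(1+\theta\zeta)},\qquad\tr(\Pi_j-\Pi)\le\frac{\theta\zeta}{1+\theta\zeta}\le\omega_j\Big(1+\frac{\|Y_j\|^2}n\Big).
\]
Omitting this term changes $n\epsilon$ and $V$ by at most $2\tr(\Pi_j-\Pi)$. By the Efron--Stein inequality both have variance $\lesssim D_2$.

The traceless matrices $H_j=Y_jY_j^T/n-\|Y_j\|^2I_n/n^2$ are independent and centred, with $\E\|H_j\|_F^2\le3$. Since $\Pi_j$ is independent of $H_j$,
\[
-\E\tr(\Pi H_j)=\E\frac{\theta\zeta^2}{1+\theta\zeta}-\E\frac{\|Y_j\|^2}{n^2}\tr(\Pi_j-\Pi)\ge\frac{\omega_j}4-\frac{4\omega_j}n\ge\frac{\omega_j}8 .
\]
Here we used Jensen's inequality and $\E\zeta\ge1-\E\epsilon\ge1/2$. Bessel's inequality for the traceless part of $\Pi$ now gives $\E V\ge D_2/192$. By Chebyshev's inequality and $D_2\le cn$, we have $\epsilon\le2c$ and $V\ge D_2/384$ with probability at least $1-C/D_2$. On the intersection of this event with $\mathcal A_\delta$, \eqref{fw} gives $\varrho\lesssim D_2^{-1/2}$. Lemmas \ref{gap} and \ref{cond} complete the proof of (a).

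(b) Here constants may also depend on the limits in the statement. Lemma \ref{gap} applies because $\sum_j|t_j|\le\sqrt{pn}$. We may take $\delta\le\tau\le d$. By \cite{Sil,SC}, the empirical spectral distribution of $K$ converges almost surely to a nonrandom probability measure whose restriction to $(0,\infty)$ is nonzero and has a density. Choose four disjoint compact intervals in $(0,\infty)$ of positive limiting mass.

By interlacing and the Efron--Stein inequality, the number of $\nu_i$ in each interval has variance $O(n)$. So with probability $1-O(1/n)$ each interval contains $\gtrsim n$ of the $\nu_i$. On $\mathcal A_\delta$,
\[
af_i(\nu_i+\tau)(x_0-\nu_i)^2=\mathcal P(\nu_i)
\]
for a polynomial $\mathcal P$ of degree at most three with $|\mathcal P(-\tau)|=\tau(x_0+\tau)^4/d^2\gtrsim1$. Apply Lagrange interpolation at minimizers of $|\mathcal P|$ on the four intervals. It shows that $|\mathcal P|\gtrsim1$ throughout at least one of them. Hence $\|f\|^2\gtrsim n$ and $\varrho\lesssim n^{-1/2}$, and Lemma \ref{cond} gives the result.
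\end{proof}

\end{document}
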